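\documentclass[11pt,oneside]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[left=1in,right=1in,top=1.1in,bottom=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\cov}{\mathrm{cov}}
\allowdisplaybreaks

\begin{document}

\title{\vspace{-1.2cm}Sharp strong laws of large numbers for multiple testing with Lancaster bivariate distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove strong laws of large numbers, uniform in the rejection threshold, for test statistics whose pairs have Lancaster distributions, and we show that the conditions on the correlations are sharp. Absolute correlations are critical for gamma, Poisson and negative binomial margins, and squared correlations for normal margins. When only the $q$th powers of the correlations are controlled, the possible limit points of the empirical distribution are exactly the laws whose density with respect to the margin is a polynomial of degree less than $q$.
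\end{abstract}

\section{Introduction}

Procedures that control the \textit{false discovery rate} \cite{BH} are routinely applied to large collections of dependent test statistics. Their output is reproducible only if the numbers of rejections and of false rejections are stable. Let $\zeta_1,\zeta_2,\ldots$ be test statistics on one probability space, and let the p-value $p_i\in[0,1]$ be a Borel function of $\zeta_i$. The main example is $p_i=1-F_i(\zeta_i)$, with $F_i$ the null distribution function. Let $I_0\subseteq\mathbb{N}$ index the true null hypotheses, and let $m_0$ be the number of these among the first $m$. Rejecting when $p_i\leq t$ gives
\[
R_m(t)=\sum_{i\leq m}1\{p_i\leq t\}\quad\text{and}\quad V_m(t)=\sum_{i\leq m,\ i\in I_0}1\{p_i\leq t\}
\]
rejections and false rejections, and the \textit{false discovery proportion} $\mathrm{FDP}_m(t)=V_m(t)/\max\{R_m(t),1\}$. Throughout, $D_m(t)$ stands for either of
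\[
R_m(t)-\E[R_m(t)]\quad\text{and}\quad V_m(t)-\E[V_m(t)].
\]

For normal statistics, the effect of the correlation matrix $\mathbf{R}_m=(\rho_{ij})_{i,j\leq m}$ on these counts was studied in \cite{AS,CD,DR,FHG}. Write $\|\mathbf{R}_m\|_1=\sum_{i,j\leq m}|\rho_{ij}|$. The results closest to ours assume that
\begin{equation}\label{poly}
m^{-2}\|\mathbf{R}_m\|_1=O(m^{-\delta})\quad\text{for some }\delta>0.
\end{equation}
They give the \textit{strong law of large numbers} (SLLN) $m^{-1}D_m(t)\to0$ almost surely (a.s.), for each fixed $t$, in two settings:
\begin{description}
\item[C1)] The pairs $(\zeta_i,\zeta_j)$ are bivariate normal (Chen and Doerge \cite{CD}).
\item[C2)] The pairs belong to four particular Lancaster families: gamma with shape at most $1$, Poisson, negative binomial, and gamma-negative binomial (Chen \cite{Chen}).
\end{description}
Both proofs combine a theorem of Lyons \cite{Lyons} with the comparison inequality
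\begin{equation}\label{comp}
\left|\cov\left(1\{p_i\leq t\},1\{p_j\leq t\}\right)\right|\leq C|\rho_{ij}|,
\end{equation}
and it is suggested in \cite{Chen} that (\ref{comp}) may hold for all Lancaster distributions with infinite supports. In this article we answer that question, find how far (\ref{poly}) can be weakened, and describe what replaces the SLLN beyond that point.

All margins below have infinite support and finite moments, and polynomials are dense in their $L^2$ spaces. Let $\{P_{i,n}\}_{n\geq0}$ be the orthonormal polynomials of $\zeta_i$, with positive leading coefficients. Thus $Z_i=P_{i,1}(\zeta_i)$ is the standardized statistic. The pair $(\zeta_i,\zeta_j)$ has a \textit{Lancaster distribution} if
\[
\E[P_{i,n}(\zeta_i)P_{j,k}(\zeta_j)]=\rho_{ij}^{(n)}1\{n=k\}\quad\text{for all }n,k\geq0.
\]
Note that $\rho_{ij}^{(1)}=\rho_{ij}$. We call the distribution \textit{geometric} if $\rho_{ij}^{(n)}=\rho_{ij}^n$ for all $n$, as is the case in C1) and C2). For $n\geq1$, consider the condition
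\begin{equation}
\sum_{m=1}^{\infty}\frac{A_m^{(n)}}{m}<\infty,\qquad\text{where}\quad A_m^{(n)}=m^{-2}\sum_{i,j\leq m}\big|\rho_{ij}^{(n)}\big|.\tag{$\mathrm{L}_n$}
\end{equation}
Condition $(\mathrm{L}_1)$ allows $m^{-2}\|\mathbf{R}_m\|_1$ to decay as slowly as $(\log m)^{-1-\delta}$. For geometric pairs $(\mathrm{L}_2)$ is weaker still, since it replaces $\|\mathbf{R}_m\|_1$ by the squared Frobenius norm.

Our first result is a SLLN for general Lancaster distributions.

\begin{theorem}\label{ThmSLLN}
Let every pair $(\zeta_i,\zeta_j)$ have a Lancaster distribution. The margins may differ, and the pairs need not be geometric.
\begin{enumerate}
\item Suppose the support of each $\zeta_i$ is bounded on exactly one side. Then (\ref{comp}) holds with $C=1/4$, and $(\mathrm{L}_1)$ implies
\begin{equation}\label{uslln}
\lim_{m\to\infty}m^{-1}\sup_{t\in[0,1]}|D_m(t)|=0\quad\text{a.s.}
\end{equation}
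Moreover, whatever the correlations are,
\begin{equation}\label{rate}
\sup_{t\in[0,1]}|D_m(t)|=O\big(\|\mathbf{R}_{2m}\|_1^{1/2}\log^3m\big)\quad\text{a.s.}
\end{equation}
\item Suppose $\inf_i\Prob(Z_i>x)>0$ and $\inf_i\Prob(Z_i<-x)>0$ for every $x>0$. Then $(\mathrm{L}_2)$ implies (\ref{uslln}).
\item Suppose $\inf_i\Prob(Z_i>x)>0$ for every $x>0$, and each $p_i$ is a nonincreasing function of $\zeta_i$. Then $(\mathrm{L}_2)$ implies
\begin{equation}\label{lower}
\liminf_{m\to\infty}m^{-1}\inf_{t\in[0,1]}D_m(t)\geq0\quad\text{a.s.}
\end{equation}
\end{enumerate}
\end{theorem}

Part 1 contains C2) and removes the restriction on the gamma shape, so that chi-square statistics with any degrees of freedom are covered. Under (\ref{poly}) it gives the uniform rate $m^{-\delta/2}\log^3m$. Part 2 applies to bivariate normal pairs with arbitrary means and variances, and so it strengthens C1). For supports bounded on both sides or on neither, (\ref{comp}) can fail; see Remark \ref{RemCounter}.

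The second result describes the behavior under stronger dependence. Suppose all $\zeta_i$ have the same law $\nu$, and let $\hat\nu_m$ be the empirical distribution of $\zeta_1,\ldots,\zeta_m$. Limits of laws are taken in the Kolmogorov distance, which is the uniform distance between distribution functions. For an integer $d\geq0$, put
\[
\mathcal{D}_d(\nu)=\Big\{g\nu:\ g\text{ is a polynomial of degree at most }d,\ \ g\geq0\ \ \nu\text{-a.e.},\ \ \int g\,d\nu=1\Big\}.
\]
We call $\nu$ \textit{classical} if it is a normal, gamma, Poisson or negative binomial law.

\begin{theorem}\label{ThmLimit}
Let $\mathcal{S}(\nu)$ be the class of sequences with common margin $\nu$ whose pairs have geometric Lancaster distributions.
\begin{enumerate}
\item If a sequence in $\mathcal{S}(\nu)$ satisfies $(\mathrm{L}_{d+1})$, then the distance from $\hat\nu_m$ to $\mathcal{D}_d(\nu)$ tends to $0$ a.s.
\item Let $\nu$ be classical and $d\geq1$. Let $1>u_1\geq u_2\geq\cdots$ tend to $0$, with $\sum_ju_j^d/j=\infty$. Then there is a sequence in $\mathcal{S}(\nu)$, with $\rho_{ij}\in[0,1)$ for $i\neq j$, such that
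\begin{equation}\label{rows}
\#\{i<j:\rho_{ij}>u_j\}\leq ju_j^{d+1}\quad\text{for every }j,
\end{equation}
and a.s. every element of $\mathcal{D}_d(\nu)$ is a limit point of $\{\hat\nu_m\}$.
\end{enumerate}
\end{theorem}

With $u_j=(\log(j+2))^{-1/d}$, the sequence in part 2 satisfies $\sum_mm^{-3}\sum_{i,j\leq m}|\rho_{ij}|^q<\infty$ for every real $q>d$; see (\ref{gaugesum}). Hence, for classical $\nu$ and $d<q\leq d+1$, the limit points permitted by this condition form exactly the set $\mathcal{D}_d(\nu)$. This also explains why the normal law is special: a linear function that is nonnegative on the whole line is constant.

It follows that neither the exponents nor the summability in Theorem \ref{ThmSLLN} can be improved, even within the normal, gamma, Poisson and negative binomial families of C1) and C2).

\begin{theorem}\label{ThmSharp}
Let $\nu$ be classical with distribution function $F$, and let $p_i=1-F(\zeta_i)$ and $I_0=\mathbb{N}$. Put $\kappa=2$ if $\nu$ is normal and $\kappa=1$ otherwise.
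\begin{enumerate}
\item Let $\phi:[0,1]\to[0,1]$ be nondecreasing. The condition $\sum_mm^{-3}\sum_{i,j\leq m}\phi(|\rho_{ij}|)<\infty$ implies (\ref{uslln}) throughout $\mathcal{S}(\nu)$ if and only if $\liminf_{u\downarrow0}\phi(u)/u^{\kappa}>0$.
\item Let $\epsilon_m>0$ be nonincreasing, with $m\epsilon_m$ nondecreasing. The condition $m^{-2}\sum_{i,j\leq m}|\rho_{ij}|^{\kappa}=O(\epsilon_m)$ implies (\ref{uslln}) throughout $\mathcal{S}(\nu)$ if and only if $\sum_m\epsilon_m/m<\infty$.
\end{enumerate}
In the counterexamples, a.s. $m^{-1}D_m(t)\not\to0$ for every $t$ with $0<\Prob(p_1\leq t)<1$. Both parts also hold for (\ref{lower}) in place of (\ref{uslln}), with $\kappa=2$ for every classical $\nu$.
\end{theorem}

We mention two implications for multiple testing. First, uniformity in $t$ covers thresholds chosen from the data. The Benjamini--Hochberg procedure at level $\theta$ uses a threshold $\hat t_m$ with $m\hat t_m=\theta R_m(\hat t_m)$. If $\Prob(p_i\leq t)\leq t$ for all $t$ and $i\in I_0$, then (\ref{uslln}) gives $V_m(\hat t_m)\leq m_0\hat t_m+o(m)$. Therefore
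\[
\mathrm{FDP}_m(\hat t_m)\leq\theta\,m_0/m+o(1)\quad\text{a.s. on the event }\big\{\liminf\nolimits_m m^{-1}R_m(\hat t_m)>0\big\}.
\]

Second, dependence that is harmless for normal statistics can inflate the number of false rejections for chi-square statistics. Suppose all null hypotheses are true, $p_i=1-F(\zeta_i)$, the pairs are geometric, and $(\mathrm{L}_2)$ holds. For normal statistics, $m^{-1}V_m(t)\to t$. For $\nu=\chi^2_k$, the set $\mathcal{D}_1(\nu)$ consists of the mixtures of $\chi^2_k$ and $\chi^2_{k+2}$. When $k=2$, the limit points of $m^{-1}V_m(t)$ therefore lie in $[t,\,t+t\log(1/t)]$, and they can fill this interval. At $t=0.05$ its upper end is about $0.20$.

Part 1 of Theorem \ref{ThmSLLN} follows the strategy of \cite{CD,Chen}, with the case-by-case estimates replaced by known tools. These are the covariance expansion behind Gebelein's inequality \cite{Gebelein,PX}, the moment representation of Tyan and Thomas \cite{TT}, the summability criterion of \cite{DEL,Lyons}, and Rademacher--Menshov chaining. It is also well known that removing the low-order coefficients of a function raises the power of the correlation in its covariances; see, e.g., \cite{BM,DR}. To our knowledge, the new ingredients are the bounded corrections that turn this fact into parts 2 and 3 of Theorem \ref{ThmSLLN} and part 1 of Theorem \ref{ThmLimit}, and the construction in Lemma \ref{LemBlock}.

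The next three sections prove the three theorems in turn.

\section{Proof of Theorem \ref{ThmSLLN}}

We write $\Var$ for the variance and $C$ for a positive constant whose value may change from line to line. Let $f(\zeta_i)$ and $g(\zeta_j)$ be square integrable, with coefficients $f_n$ and $g_n$ in the respective orthonormal polynomials. Expanding both in $L^2$ gives $\cov(f(\zeta_i),g(\zeta_j))=\sum_{n\geq1}\rho_{ij}^{(n)}f_ng_n$; see also \cite[Section 2]{PX}. By the Cauchy--Schwarz inequality, if $f_n=0$ for $1\leq n<k$, then
\begin{equation}\label{rank}
|\cov(f(\zeta_i),g(\zeta_j))|\leq\sup_{n\geq k}\big|\rho_{ij}^{(n)}\big|\,\big(\Var[f(\zeta_i)]\,\Var[g(\zeta_j)]\big)^{1/2}.
\end{equation}
The supremum is controlled by the argument of Tyan and Thomas \cite{TT}, which we reproduce.

\begin{lemma}\label{LemTT}
Let $(X,Y)$ have a Lancaster distribution with coefficients $r_n$. If $X$ is unbounded, then $|r_n|\leq|r_2|$ for all $n\geq2$. If $X$ is bounded on exactly one side, then $|r_n|\leq|r_1|$ for all $n\geq1$.
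\end{lemma}

\begin{proof}
Replacing $X$ by $-X$ changes only the signs of the $r_n$, so assume $X$ is unbounded above. Let $P_n$ and $Q_n$ be the orthonormal polynomials of $X$ and $Y$. By completeness, $\E[P_n(X)\mid Y]=r_nQ_n(Y)$ and $\E[Q_n(Y)\mid X]=r_nP_n(X)$. Let $X'$ be a conditionally independent copy of $X$ given $Y$. Then $\E[P_n(X')\mid X]=r_n^2P_n(X)$. So, for $x$ in a set of full measure and all $n$, the moment $\E[(X')^n\mid X=x]$ equals $r_n^2x^n$ plus a polynomial in $x$ of lower degree.

Take $x_k\to\infty$ in this set. The $n$th moment of $X'/x_k$ given $X=x_k$ tends to $r_n^2$. These conditional laws therefore have a weak limit point whose $n$th moment is $r_n^2$ for every $n$. Since $r_n^2\leq1$, the limit is supported in $[-1,1]$. It is supported in $[0,1]$ if $X$ is bounded below. Both claims follow.
\end{proof}

We also need a one-sided form of the criterion in \cite{DEL,Lyons}.

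\begin{lemma}\label{LemDEL}
Let $S_m$ be random variables with $|S_{m+1}-S_m|\leq M$ for a constant $M$. If $\sum_mm^{-1}\Prob(S_m>\varepsilon m)<\infty$ for every $\varepsilon>0$, then $\limsup_mS_m/m\leq0$ a.s.
\end{lemma}

\begin{proof}
The series $\sum_nn^{-1}1\{S_n>\varepsilon n\}$ converges a.s. Put $\eta=\varepsilon/(M+\varepsilon)$. If $S_m>2\varepsilon m$, then $S_n>(2\varepsilon-M\eta)m=\varepsilon(1+\eta)m\geq\varepsilon n$ for $m\leq n\leq(1+\eta)m$. These $n$ contribute at least $\eta/(1+\eta)$ to the series. Hence a.s. $S_m>2\varepsilon m$ for only finitely many $m$.
\end{proof}

\subsection{Reduction to a single threshold}

Setting $p_i=2$ for $i\notin I_0$ turns $R_m(t)$ into $V_m(t)$ for $t\in[0,1]$. So we treat only $R_m$, and allow the $p_i$ to be real valued.

Call $H$ a \textit{lower set} if it is $\emptyset$, $\mathbb{R}$, $(-\infty,x)$ or $(-\infty,x]$. For a law $\lambda$ on $\mathbb{R}$ and $k\in\mathbb{N}$, let $\mathcal{H}_k(\lambda)$ consist of $\emptyset$, $\mathbb{R}$, and the open and closed lower sets ending at the quantiles of $\lambda$ of orders $1/k,\ldots,(k-1)/k$. This family has at most $2k$ members. As in the proof of the Glivenko--Cantelli theorem, for each $x$ there are $H^-,H^+\in\mathcal{H}_k(\lambda)$ with
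\begin{equation}\label{bracket}
H^-\subseteq(-\infty,x]\subseteq H^+\quad\text{and}\quad\lambda(H^+\setminus H^-)\leq1/k.
\end{equation}
Put $D_n(H)=\sum_{i\leq n}\left(1\{p_i\in H\}-\Prob(p_i\in H)\right)$, and let $\lambda_m$ be the average of the laws of $p_1,\ldots,p_m$. For $s\in\{-1,1\}$ and $n\leq m$, (\ref{bracket}) gives
\begin{equation}\label{grid}
\sup_t sD_n(t)\leq\max_{H\in\mathcal{H}_k(\lambda_m)}sD_n(H)+m/k.
\end{equation}

Fix a sign $s$ and $n\in\{1,2\}$. Suppose that for every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that
\begin{equation}\label{goal}
\Prob(sD_m(H)>\varepsilon m)\leq C_\varepsilon A_m^{(n)}\quad\text{for all }m\text{ and all lower sets }H.
\end{equation}
Let $S_m=\sup_tsD_m(t)$, so that $|S_{m+1}-S_m|\leq1$. Taking $k=\lceil1/\varepsilon\rceil$ in (\ref{grid}) yields $\Prob(S_m>2\varepsilon m)\leq2kC_\varepsilon A_m^{(n)}$. By Lemma \ref{LemDEL}, $(\mathrm{L}_n)$ then implies $\limsup_mS_m/m\leq0$ a.s. Thus (\ref{uslln}) follows from (\ref{goal}) for both signs, and (\ref{lower}) follows from (\ref{goal}) for $s=-1$.

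\subsection{Supports bounded on one side}

In the setting of part 1, Lemma \ref{LemTT} and (\ref{rank}) show that
\begin{equation}\label{maxcor}
|\cov(f(\zeta_i),g(\zeta_j))|\leq|\rho_{ij}|\big(\Var[f(\zeta_i)]\,\Var[g(\zeta_j)]\big)^{1/2}.
\end{equation}
An indicator has variance at most $1/4$, which gives (\ref{comp}) with $C=1/4$. Chebyshev's inequality gives (\ref{goal}) with $n=1$ for both signs, and hence (\ref{uslln}).

To prove (\ref{rate}), let $m=2^l$. List $\mathcal{H}_m(\lambda_m)$, with repetitions, as $\emptyset=H_0\subseteq H_1\subseteq\cdots\subseteq H_{2m}$. For dyadic intervals $I\subseteq\{1,\ldots,m\}$ and $J\subseteq\{1,\ldots,2m\}$, put
\[
H_J=\bigcup_{b\in J}(H_b\setminus H_{b-1}),\qquad w_i(J)=\Prob(p_i\in H_J),\qquad\xi(I,J)=\sum_{i\in I}\big(1\{p_i\in H_J\}-w_i(J)\big).
\]
By (\ref{maxcor}), $\E[\xi(I,J)^2]\leq\sum_{i,j\in I}|\rho_{ij}|(w_i(J)+w_j(J))/2$. The sum of these bounds over all $I$ of one length and all $J$ of one length is at most $\|\mathbf{R}_m\|_1$.

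There are $\Lambda=(l+1)(l+2)$ pairs of lengths. By the binary expansions of $n$ and $b$, each $D_n(H_b)$ with $n\leq m$ is a sum of terms $\xi(I,J)$, at most one for each pair of lengths. Therefore
\[
\E\Big[\max_{n\leq m,\ b\leq2m}D_n(H_b)^2\Big]\leq\Lambda\sum_{I,J}\E[\xi(I,J)^2]\leq\Lambda^2\|\mathbf{R}_m\|_1.
\]
The maximum of $|D_n(H_b)|$ thus exceeds $l^3\|\mathbf{R}_m\|_1^{1/2}$ with probability $O(l^{-2})$. Now (\ref{rate}) follows from the Borel--Cantelli lemma and (\ref{grid}) with $k=m$, since $\|\mathbf{R}_{2^l}\|_1\leq\|\mathbf{R}_{2n}\|_1$ for $2^{l-1}<n\leq2^l$.

\subsection{Removing the linear term}

We prove (\ref{goal}) with $n=2$. The idea is to cancel the linear coefficient of an indicator by adding a bounded nonnegative function that lives far in a tail and has a small mean.

Fix $\varepsilon>0$ and a lower set $H$. Let $X_i=s1\{p_i\in H\}$ and $a_i=\E[X_iZ_i]$, so that $|a_i|\leq1/2$. Define
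\[
G_i=\begin{cases}\{Z_i>1/\varepsilon\}&\text{if }a_i\leq0,\\ \{Z_i<-1/\varepsilon\}&\text{if }a_i>0,\end{cases}
\qquad\qquad X_i^*=X_i+\frac{|a_i|\,1_{G_i}}{\E[|Z_i|1_{G_i}]}.
\]
In part 2, $\Prob(G_i)\geq\tau$ for some $\tau>0$ that does not depend on $i$ or $H$. The same holds in part 3 when $s=-1$. Indeed, $X_i$ is then a nonincreasing function of $Z_i$, so $a_i\leq0$ and only the right tail is used.

Since $\E[|Z_i|1_{G_i}]\geq\Prob(G_i)/\varepsilon$, we have
\[
X_i^*\geq X_i,\qquad\E[X_i^*-X_i]\leq\varepsilon/2,\qquad|X_i^*|\leq1+\frac{\varepsilon}{2\tau}=:M,\qquad\E[X_i^*Z_i]=0.
\]
By the last two properties, (\ref{rank}) with $k=2$ and Lemma \ref{LemTT}, $|\cov(X_i^*,X_j^*)|\leq M^2|\rho_{ij}^{(2)}|$. By the first two,
\[
\Prob(sD_m(H)>\varepsilon m)\leq\Prob\Big(\sum_{i\leq m}(X_i^*-\E[X_i^*])>\frac{\varepsilon m}{2}\Big)\leq\frac{4M^2}{\varepsilon^2}A_m^{(2)}.
\]
This proves parts 2 and 3. \qed

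\begin{remark}\label{RemCounter}
Infinite support alone does not give (\ref{comp}). Let $P_k$ be the $k$th orthonormal polynomial of the uniform law on $[0,1]$, with $k\geq2$. Let $\xi$ be a fair random sign, and let $\eta>0$ be small. Given $\xi$, let the $\zeta_i$ be independent with density $1+\xi\eta P_k$. Each pair has the Lancaster density $1+\eta^2P_k(x)P_k(y)$, so $\rho_{ij}^{(n)}=0$ for $i\neq j$ and $1\leq n<k$. Yet $\hat\nu_m$ has a random, nonuniform limit.

For an example on the whole line, take $\zeta_i=\xi_iZ$, where $Z$ is standard normal and the $\xi_i$ are independent fair signs. For $i\neq j$ the pair is Lancaster, with $\rho_{ij}^{(n)}$ equal to $0$ for odd $n$ and to $1$ for even $n$. In both examples $\mathbf{R}_m$ is the identity, while (\ref{comp}) and the SLLN fail for one-sided p-values.
\end{remark}

\section{Proof of Theorem \ref{ThmLimit}}

Let $P_n$ be the orthonormal polynomials of $\nu$. Densities and $L^p$ norms of functions are taken with respect to $\nu$, and statements about densities hold almost everywhere. The densities of the laws in $\mathcal{D}_d(\nu)$ form a closed bounded subset of a finite-dimensional subspace of $L^1$. So this set is compact, and the coefficients of its members in the basis $\{P_n\}$ are uniformly bounded.

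\subsection{The limit points have polynomial densities}

The linear map $f\mapsto(\int fP_n\,d\nu)_{n=0}^d$ sends the bounded Borel functions onto $\mathbb{R}^{d+1}$. Otherwise a nonzero polynomial would vanish $\nu$-a.e. Hence there are bounded functions $e_0=1,e_1,\ldots,e_d$ with $\int e_kP_n\,d\nu=1\{k=n\}$ for $0\leq k,n\leq d$. Define the random polynomial
\[
g_m=\sum_{n=0}^d\Big(\int e_n\,d\hat\nu_m\Big)P_n.
\]
Its coefficients are bounded by a constant.

For bounded $f$, the function $f^*=f-\sum_{n\leq d}(\int fP_n\,d\nu)e_n$ is bounded and orthogonal to $P_0,\ldots,P_d$. It satisfies
\[
\int f\,d\hat\nu_m-\int fg_m\,d\nu=m^{-1}\sum_{i\leq m}f^*(\zeta_i).
\]
By (\ref{rank}) with $k=d+1$, the right side has second moment at most $CA_m^{(d+1)}$. By Chebyshev's inequality and Lemma \ref{LemDEL}, applied with both signs, it tends to $0$ a.s.

Apply this to the indicators of the countably many sets in $\bigcup_k\mathcal{H}_k(\nu)$. For the sets in (\ref{bracket}), $\int_{H^+\setminus H^-}|g_m|\,d\nu\leq\|g_m\|_2k^{-1/2}\leq Ck^{-1/2}$. Letting $m\to\infty$ and then $k\to\infty$, we obtain
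\[
\sup_x\Big|\hat\nu_m((-\infty,x])-\int_{(-\infty,x]}g_m\,d\nu\Big|\to0\quad\text{a.s.}
\]
On this event, every subsequence has a further subsequence along which the coefficients of $g_m$ converge to those of a polynomial $g$. The distribution function of the signed measure $g\nu$ is then a uniform limit of those of the $\hat\nu_m$. So $g\nu$ is a probability measure and belongs to $\mathcal{D}_d(\nu)$. This proves part 1.

\subsection{A rare shift that preserves all bivariate margins}

Let $\nu$ be classical. After an affine change of variable, it is standard normal, gamma with shape $\alpha$ and unit scale, Poisson with mean $a$, or negative binomial with masses $(1-c)^{\beta}c^x(\beta)_x/x!$. We use three standard facts.
\begin{description}
\item[F1)] For $0\leq r<1$, the kernel $K_r(x,y)=\sum_{n\geq0}r^nP_n(x)P_n(y)$, summed in $L^2(\nu\otimes\nu)$, is nonnegative. This is Mehler's formula in the normal case; see \cite{Griffiths,Koudou} for the others. Thus $K_r$ is a Markov transition density, and $\sigma_r=K_r\,(\nu\otimes\nu)$ is the geometric Lancaster distribution with correlation $r$. By orthonormality, $\int K_r(x,z)K_{r'}(z,y)\,\nu(dz)=K_{rr'}(x,y)$.
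\item[F2)] $\int e^{\eta|x|}\,\nu(dx)<\infty$ for some $\eta>0$.
\item[F3)] $|P_n(x)|\leq C^n(1+|x|)^n$ for all $n$ and all $x$ in the support of $\nu$.
\end{description}
To check F3), write $xP_n=a_{n+1}P_{n+1}+b_nP_n+a_nP_{n-1}$. For the normal, gamma and negative binomial laws, $(a_n^2,b_n)$ equals
\[
(n,\,0),\qquad\big(n(n+\alpha-1),\,2n+\alpha\big),\qquad\Big(\frac{cn(n+\beta-1)}{(1-c)^2},\,\frac{n+(n+\beta)c}{1-c}\Big)
\]
respectively. In each case $(1+a_n+|b_n|)/a_{n+1}$ is bounded, and F3) follows by induction. For the Poisson law, the explicit form of the Charlier polynomials gives
\[
|P_n(x)|\leq\sqrt{\frac{a^n}{n!}}\sum_{k=0}^n\binom nk\binom xk\frac{k!}{a^k}\leq a^{n/2}(1+x/a)^n.
\]

The next lemma is the main step. It says that variables with pairwise law $\sigma_u$ can, with probability of order $u^d$, behave like a sample from a prescribed polynomial density of degree $d$.

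\begin{lemma}\label{LemBlock}
Let $g=1+\pi$, where $\pi=\sum_{n=1}^dc_nP_n\neq0$, and suppose $g$ is bounded below by a positive constant on the support of $\nu$. Let $\varepsilon>0$. There are $\gamma,u_0>0$ such that, for $0<u\leq u_0$ and $2\leq N\leq u^{-d-2}$, some law $\Pi$ on $\mathbb{R}^N$ has the following properties:
\begin{enumerate}
\item Every bivariate margin of $\Pi$ is $\sigma_u$.
\item $\Pi\geq\gamma u^d\,\Pi'$, where the law $\Pi'$ is a mixture of product laws $(h\nu)^{\otimes N}$ over probability densities $h$ with $\|h-g\|_1\leq\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $r=\sqrt u$ and $T=\log^2(1/u)$, and let $B$ be the part of the support of $\nu$ in $[-T,T]$. All asymptotic statements are for $u\to0$, uniformly in $N$ and in arguments belonging to $B$. Call a quantity \textit{negligible} if it is $O(u^k)$ for every $k$.

\smallskip\noindent\textit{Step 1: a latent variable model.}
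Let $Z$ have law $\nu$. Given $Z$, let $Y_1,\ldots,Y_N$ be independent with density $K_r(Z,\cdot)$. By F1), each pair has law $\sigma_u$. Let $G$ be the event that $Z,Y_1,\ldots,Y_N$ all lie in $B$, and write $\E_G$ for expectation given $G$. By F2), $\Prob(G^c)\leq(N+1)\nu(B^c)$ is negligible.

By F3), for $x,z\in B$ and small $u$,
\begin{equation}\label{kernel}
|K_r(z,x)-1|\leq\sum_{n\geq1}(CrT^2)^n=o(1),\qquad\E[K_r(Z,x)^2]=\sum_{n\geq0}u^nP_n(x)^2\leq2.
\end{equation}
Put $w(z)=\int_BK_r(z,x)\,\nu(dx)\in[0,1]$, so that $\Prob(G\mid Z)=1_B(Z)w(Z)^N$. Given $G$ and $Z$, the $Y_i$ are independent with density
\[
h_Z(x)=K_r(Z,x)1_B(x)/w(Z).
\]
By (\ref{kernel}), $h_z(x)=1+o(1)$ for $x,z\in B$.

\smallskip\noindent\textit{Step 2: the component of $h_Z$ in the direction of $\pi$.}
Let $W=\sum_{n=1}^dc_nr^{-n}P_n(Z)$. Then
\[
\E[W]=0,\qquad\E[WK_r(Z,x)]=\pi(x),\qquad\E[W^4]=O(u^{-2d}),
\]
and $v_0=\E[W^2]=\sum_nc_n^2u^{-n}$ satisfies $C^{-1}u^{-1}\leq v_0\leq Cu^{-d}$. Define
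\[
U=W-\E_G[W],\qquad v=\E_G[U^2],\qquad\psi(x)=\E_G[Uh_Z(x)].
\]
By the Cauchy--Schwarz inequality on $G^c$, both $\E_G[W]$ and $v-v_0$ are negligible. The function $\psi$ vanishes outside $B$, and $\int\psi\,d\nu=\E_G[U]=0$.

We claim that $\psi-\pi$ is negligible on $B$. Put $\chi=1_B(Z)w(Z)^{N-1}\in[0,1]$. Then $\E[(1-\chi)^4]\leq\E[1-\chi]\leq\Prob(G^c)$. For $x\in B$,
\[
\Prob(G)\,\E_G[Wh_Z(x)]=\E[WK_r(Z,x)\chi]=\pi(x)-\E[WK_r(Z,x)(1-\chi)].
\]
By H\"older's inequality and (\ref{kernel}), the last term is at most $\sqrt2\,(\E[W^4]\,\Prob(G^c))^{1/4}$ in absolute value, which is negligible. The claim follows, since $\pi=O(T^d)$ on $B$ and $\E_G[W]\,\E_G[h_Z(x)]$ is negligible.

On $G$ we have $|W|\leq v_0^{1/2}(\sum_{n\leq d}P_n(Z)^2)^{1/2}=O(v_0^{1/2}T^d)$. Consequently, on $G$,
\begin{equation}\label{small}
\frac{1+|U|}{v}\,\sup_{x}|\psi(x)|=O\big(u^{1/2}T^{2d}\big)=o(1).
\end{equation}

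\smallskip\noindent\textit{Step 3: replacing this component by a rare jump.}
Let $J$ be independent of everything above, with
\[
\Prob(J=1)=\frac1{1+v},\qquad\Prob\Big(J=-\frac1v\Big)=\frac v{1+v}.
\]
Then $\E[J]=0$ and $\E[J^2]=1/v$. On $G$, define
\[
\tilde h=h_Z+(J-U/v)\psi.
\]
This function vanishes outside $B$ and has integral $1$. By (\ref{small}) and the claim in Step 2, on $B$ it equals $g+o(1)$ if $J=1$, and $1+o(1)$ otherwise. Hence, for small $u$, it is a probability density, and $\|\tilde h-g\|_1\leq\varepsilon$ when $J=1$.

We have $\E_G[(J-U/v)h_Z(x)]=-\psi(x)/v$ and $\E_G[(J-U/v)^2]=2/v$. This gives the exact identity
\begin{equation}\label{second}
\E_G[\tilde h(x)\tilde h(y)]=\E_G[h_Z(x)h_Z(y)]-\frac2v\psi(x)\psi(y)+\frac2v\psi(x)\psi(y)=\E_G[h_Z(x)h_Z(y)].
\end{equation}
With $Y=(Y_1,\ldots,Y_N)$, set
\[
\Pi(\cdot)=\Prob(\{Y\in\cdot\}\cap G^c)+\Prob(G)\,\E_G\big[(\tilde h\nu)^{\otimes N}(\cdot)\big].
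\]
The same formula with $h_Z$ in place of $\tilde h$ gives the law of $Y$. By (\ref{second}), $\Pi$ has the same bivariate margins as $Y$, namely $\sigma_u$. The part of the second term with $J=1$ has mass $\Prob(G)/(1+v)\geq\gamma u^d$ for a suitable $\gamma>0$. Normalizing this part gives $\Pi'$.
\end{proof}

\begin{remark}
The truncation to $G$ uses that $N$ is finite. In contrast, Zheng and Zhou \cite{ZZ} showed that an infinite exchangeable sequence with bivariate normal pairs must be a Gaussian process.
\end{remark}

\subsection{Every polynomial density is attained}

We prove part 2. If $\mathcal{D}_d(\nu)=\{\nu\}$, an independent sequence will do. Otherwise, consider the densities $(1-\eta)g+\eta$, where $g\nu\in\mathcal{D}_d(\nu)$, $g\neq1$ and $0<\eta<1$. They satisfy the hypothesis of Lemma \ref{LemBlock} and are dense in $\mathcal{D}_d(\nu)$ for the $L^1$ distance. Choose $g_1,g_2,\ldots$ among them so that every element of $\mathcal{D}_d(\nu)$ is a limit point of $\{g_l\nu\}$.

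\smallskip\noindent\textit{Step 1: one block.}
A \textit{block of level $l$ starting at $n$} consists of the $ln$ variables $\zeta_i$ with $n<i\leq(l+1)n$, constructed as follows. Put
\[
u=u_{(l+1)n},\qquad N=\lceil lu^{-d-1}\rceil,\qquad r=l/(l+1).
\]
For fixed $l$ and all large $n$, Lemma \ref{LemBlock} applies with $g=g_l$ and $\varepsilon=1/l$. Let $\gamma_l$ be its constant, and draw $Y$ from $\Pi$. Split the $ln$ indices into $N$ groups, possibly empty, each of size at most $\lceil ln/N\rceil$. Given $Y$, let the $\zeta_i$ be independent, with density $K_r(Y_k,\cdot)$ when $i$ is in the $k$th group.

By F1), two variables in the same group have law $\sigma_{r^2}$, and two in different groups have law $\sigma_{r^2u}$. For $j$ in the block we have $r^2u\leq u_j$, and the group of $j$ has at most $ln/N\leq nu^{d+1}\leq ju_j^{d+1}$ other members. So (\ref{rows}) holds for these $j$, provided the block is independent of all other variables.

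\smallskip\noindent\textit{Step 2: the chance that a block shifts the empirical distribution.}
Suppose for the moment that $Y$ has law $(h\nu)^{\otimes N}$, with $\|h-g_l\|_1\leq1/l$. The groups are then independent, and each $\zeta_i$ has density $K_rh=\int K_r(y,\cdot)h(y)\,\nu(dy)$. The operator $K_r$ is a contraction on $L^1$ and multiplies $P_k$ by $r^k$. Therefore
\[
\|K_rh-g_l\|_1\leq\|h-g_l\|_1+\|K_rg_l-g_l\|_1\leq C_0/l,
\]
where $C_0$ depends only on $\nu$ and $d$.

The proportion of the block that falls in a given set has variance at most $(N^{-1}+n^{-1})/4$. Apply Chebyshev's inequality to the sets in $\mathcal{H}_l((K_rh)\nu)$, and use (\ref{bracket}). With probability at least $1-l^3(N^{-1}+n^{-1})/2$, the empirical distribution of the block is within $2/l$ of $(K_rh)\nu$. This bound exceeds $1/2$ for fixed $l$ and all large $n$.

Call the block \textit{successful} if its empirical distribution is within $(C_0+2)/l$ of $g_l\nu$. Now let $Y$ have its actual law $\Pi$. By the second property in Lemma \ref{LemBlock}, for fixed $l$ and all large $n$,
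\begin{equation}\label{success}
\Prob(\text{the block is successful})\geq\gamma_lu_{(l+1)n}^d/2.
\end{equation}
The first $n$ variables have total weight $1/(l+1)$ in $\hat\nu_{(l+1)n}$. So success implies that $\hat\nu_{(l+1)n}$ is within $(C_0+3)/l$ of $g_l\nu$.

\smallskip\noindent\textit{Step 3: arranging the blocks.}
Since $\sum_{n<j\leq(l+1)n}u_j^d/j\leq lu_n^d$, the hypothesis gives $\sum_ku_{n(l+1)^k}^d=\infty$ for all $n$ and $l$. For $l=1,2,\ldots$ in turn, choose $n_l$ beyond all indices used so far, and large enough that Steps 1 and 2 apply to all $n\geq n_l$. Then choose $k_l$ with
\[
\sum_{k=1}^{k_l}\gamma_lu_{n_l(l+1)^k}^d/2\geq l,
\]
and place blocks of level $l$ starting at $n_l(l+1)^{k}$ for $0\leq k<k_l$. Give each index outside the blocks a variable with law $\nu$, and take these variables and all the blocks to be mutually independent.

The resulting sequence lies in $\mathcal{S}(\nu)$, has correlations in $[0,1)$ and satisfies (\ref{rows}). By (\ref{success}), the probability that no block of level $l$ succeeds is at most $e^{-l}$. By the Borel--Cantelli lemma, a.s. for all large $l$ there is an $m>n_l$ with $\hat\nu_m$ within $(C_0+3)/l$ of $g_l\nu$. Hence every element of $\mathcal{D}_d(\nu)$ is a limit point of $\{\hat\nu_m\}$. \qed

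\section{Proof of Theorem \ref{ThmSharp}}

We treat (\ref{uslln}) and (\ref{lower}) together, each with its own value of $\kappa$.

\subsection{Sufficiency}

If $\liminf_{u\downarrow0}\phi(u)/u^\kappa>0$, then monotonicity gives $u^\kappa\leq C\phi(u)$ on $[0,1]$. So the condition in part 1 implies $(\mathrm{L}_\kappa)$. If $\sum_m\epsilon_m/m<\infty$, the condition in part 2 also implies $(\mathrm{L}_\kappa)$. In both cases Theorem \ref{ThmSLLN} gives the conclusion.

\subsection{Necessity}

We first check that any sequence from part 2 of Theorem \ref{ThmLimit} with $d=\kappa$ violates the conclusion. Let $H=\{x:1-F(x)\leq t\}$, and suppose $0<\nu(H)<1$. Then $H$ is an upper half-line, so $b=\int_HP_1\,d\nu>0$. Also $m^{-1}D_m(t)=\hat\nu_m(H)-\nu(H)$, and convergence in the Kolmogorov distance implies convergence of the mass of $H$.

If $\kappa=1$, then $P_1$ is bounded below on the support of $\nu$. So $(1+\eta P_1)\nu\in\mathcal{D}_1(\nu)$ for small $\eta>0$, and $\limsup_mm^{-1}D_m(t)\geq\eta b>0$. If $\kappa=2$, the law with density $(1-\eta P_1)^2/(1+\eta^2)$ belongs to $\mathcal{D}_2(\nu)$. It gives $H$ the mass $\nu(H)-2\eta b+O(\eta^2)$, so $\liminf_mm^{-1}D_m(t)<0$. Either conclusion holds for all such $t$ on one event of probability $1$. It remains to choose $\{u_j\}$.

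For any nondecreasing $\phi:[0,1]\to[0,1]$, (\ref{rows}) gives
\begin{equation}\label{gaugesum}
\sum_mm^{-3}\sum_{i,j\leq m}\phi(\rho_{ij})\leq C\sum_jj^{-2}\sum_{i\leq j}\phi(\rho_{ij})\leq C+C\sum_j\frac{\phi(u_j)+u_j^{d+1}}{j}.
\end{equation}
In part 1, suppose $\liminf_{u\downarrow0}\phi(u)/u^\kappa=0$. Choose $v_l\in(0,1)$ decreasing to $0$ with $\phi(v_l)+v_l^{\kappa+1}\leq2^{-l}v_l^\kappa$. Split $\mathbb{N}$ into consecutive intervals $J_l$ with $v_l^{-\kappa}\leq\sum_{j\in J_l}1/j\leq2v_l^{-\kappa}$, and put $u_j=v_l$ for $j\in J_l$. Then $\sum_ju_j^\kappa/j=\infty$, while the right side of (\ref{gaugesum}) is finite.

In part 2, suppose $\sum_m\epsilon_m/m=\infty$. We may assume $\epsilon_m\to0$. Indeed, otherwise $1/\log(m+2)=O(\epsilon_m)$, and we can use this sequence in place of $\epsilon_m$. Put $u_j^\kappa=\epsilon_j/(2\epsilon_1)$, so that $\sum_ju_j^\kappa/j=\infty$. By (\ref{rows}) and the monotonicity of $j\epsilon_j$,
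\[
m^{-2}\sum_{i,j\leq m}\rho_{ij}^\kappa\leq\frac1m+\frac{2}{m^2}\sum_{j\leq m}2ju_j^\kappa\leq\frac{3\epsilon_m}{\epsilon_1}.
\]
So the sequence satisfies the condition in part 2, and the proof is complete. \qed

\begin{thebibliography}{99}

\bibitem{AS} Azriel, D. and A. Schwartzman (2015). The empirical distribution of a large number of correlated normal variables. \textit{J. Amer. Statist. Assoc.} 110, 1217--1228.

\bibitem{BH} Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \textit{J. R. Stat. Soc. Ser. B} 57, 289--300.

\bibitem{BM} Breuer, P. and P. Major (1983). Central limit theorems for non-linear functionals of Gaussian fields. \textit{J. Multivariate Anal.} 13, 425--441.

\bibitem{Chen} Chen, X. (2020). A strong law of large numbers for simultaneously testing parameters of Lancaster bivariate distributions. arXiv preprint, March 2020.

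\bibitem{CD} Chen, X. and R. W. Doerge (2020). A strong law of large numbers related to multiple testing normal means. \textit{Statist. Probab. Lett.} 159, 108693.

\bibitem{DEL} Davenport, H., P. Erd\H{o}s and W. J. LeVeque (1963). On Weyl's criterion for uniform distribution. \textit{Michigan Math. J.} 10, 311--314.

\bibitem{DR} Delattre, S. and E. Roquain (2016). On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. \textit{Bernoulli} 22, 302--324.

\bibitem{FHG} Fan, J., X. Han and W. Gu (2012). Estimating false discovery proportion under arbitrary covariance dependence. \textit{J. Amer. Statist. Assoc.} 107, 1019--1035.

\bibitem{Gebelein} Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \textit{Z. Angew. Math. Mech.} 21, 364--379.

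\bibitem{Griffiths} Griffiths, R. C. (1969). The canonical correlation coefficients of bivariate gamma distributions. \textit{Ann. Math. Statist.} 40, 1401--1408.

\bibitem{Koudou} Koudou, A. E. (1998). Lancaster bivariate probability distributions with Poisson, negative binomial and gamma margins. \textit{Test} 7, 95--110.

\bibitem{Lyons} Lyons, R. (1988). Strong laws of large numbers for weakly correlated random variables. \textit{Michigan Math. J.} 35, 353--359.

\bibitem{PX} Papadatos, N. and T. Xifara (2013). A simple method for obtaining the maximal correlation coefficient and related characterizations. \textit{J. Multivariate Anal.} 118, 102--114.

\bibitem{TT} Tyan, S. and J. B. Thomas (1975). Characterization of a class of bivariate distribution functions. \textit{J. Multivariate Anal.} 5, 227--235.

\bibitem{ZZ} Zheng, Y. and Q. Zhou (2026). Gaussian rigidity for infinite exchangeable sequences. arXiv:2606.25976.

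\end{thebibliography}

\end{document}
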